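# Exact Bounds on Functions of Sorted Interval Data: Feasible Algorithms and Two Dichotomies

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study which functions of a sorted sample $y_1\le\dots\le y_n$ can be bounded exactly over interval data in polynomial time. We assume nothing about how the intervals overlap. When the true values lie on an explicitly listed grid, we give such an algorithm for every statistic that is computed with logarithmic memory in a fixed number of passes over the sorted sample.

For real values, we prove two dichotomies for the upper bound of a convex statistic given as a sum of polynomial terms. In the first, a deletion-closed family of graphs specifies which $y_k$ may share a term. The problem is polynomial if only boundedly many disjoint edges can cross a cut of the sorted order, and strongly NP-hard otherwise. In the second, the terms in several variables are non-negative multiples of finitely many fixed polynomials. The problem is polynomial if these are supermodular on sorted arguments, and strongly NP-hard otherwise.

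For real values, we also compute both exact bounds on all L-statistics, on their ratios with positive denominators, on the Cramér–von Mises and Greenwood statistics for uniformity, and on the median absolute deviation. In contrast, both bounds on the scale estimator $Q_n$ are strongly NP-hard.

## 1 Introduction

### 1.1 Formulation of the Problem

A list of measured values $x_1,\dots,x_n$ is usually summarized by moments, quantiles, measures of scale, or measures of fit. None of these depends on the order of the list. So each is a function $T(y)$ of the *sorted sample* $y_1\le\dots\le y_n$. We call $k$ the *rank* of $y_k$.

The simplest examples are the *L-statistics* $\sum w_ky_k$, with weights of arbitrary signs. They include the interquartile range, Gini's mean difference, and the L-moments [11].

Because of measurement error, censoring, or privacy, we often know only intervals $\mathbf x_i=[\underline x_i,\overline x_i]$ that contain the values $x_i$. Let $Y$ be the set of all sorted samples that arise from values $x_i\in\mathbf x_i$. We want to compute

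$$\underline T=\min_{y\in Y}T(y),\qquad \overline T=\max_{y\in Y}T(y).$$

Ferson, Ginzburg, Kreinovich, Longpré, and Aviles [7] showed that for the variance, the lower bound is easy and the upper bound is NP-hard. They noted that the mean and the median are easy, and they asked which other statistics admit efficient algorithms. This is the question that we study.

### 1.2 For This Problem, Bounding Each $y_k$ Separately Is Not Enough

Each $y_k$ is monotonic in the $x_i$, so its range is easy to find. However, these ranges do not describe $Y$. For example, take

$$\mathbf x_1=[0,5],\qquad \mathbf x_2=[1,2],\qquad \mathbf x_3=[3,4]. \tag{1.1}$$

We can have $y_1=0$, and we can have $y_3=5$, but $y_3-y_1$ never exceeds 4. The set $Y$ is not even convex: it contains $(0,1,4)$ and $(1,4,5)$, but not their midpoint. In general, $Y$ is a union of up to $n!$ polytopes.

### 1.3 Known Algorithms Cover Particular Statistics or Particular Intervals

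Most algorithms developed after [7] treat one statistic, often for intervals that are narrow, non-nested, or taken from a fixed partition; see [13]. The largest variance can also be computed in pseudopolynomial time [4], and in almost linear expected time for a class of random data [15].

Measures of spread and inequality have been studied in econometrics [1, 20]. The closest work is by Banks, Glinnan, and Komarova [1]. For non-overlapping brackets, they reduce ratios of L-statistics to linear programming. For overlapping intervals, they prove finite-support results and develop the computation for the Gini index.

In constraint programming, bounds on individual coordinates can be propagated through sorting efficiently [12]. The sorting constraint becomes NP-hard when the domains are not intervals [18].

We know of no earlier polynomial-time algorithm for general L-statistics of overlapping intervals.

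### 1.4 We Need General Criteria

We give two general algorithms (Sections 2 and 3). We then show that each of them covers all the feasible cases of a natural classification, unless P = NP (Section 4). Section 5 treats classical statistics. All proofs are in Section 7.

All input numbers are rational, and *feasible* means polynomial-time. Let $E$ be the set of all endpoints. A *grid* is an explicitly listed finite set $D\supseteq E$, of size $m$. For example, $D$ may consist of all values that can be recorded with a given number of decimal places. We write $\underline T_D$ and $\overline T_D$ for the bounds over $Y\cap D^n$.

We call $T$ *convex* if it is convex on the convex hull of $Y$. The following elementary lemma relates grids to real values.

**Lemma 1.1.**

*(a) If $T$ is convex, or is a ratio of L-statistics whose denominator is positive on $Y$, then $\overline T=\overline T_E$.*

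*(b) If $|T(y)-T(y')|\le L\max_k|y_k-y'_k|$ on $Y$, and neighboring points of $D$ are at most $\delta$ apart, then the grid bounds differ from $\underline T$ and $\overline T$ by at most $L\delta$.*

We call a bound *strongly NP-hard* if computing it with accuracy $1/3$ is NP-hard even when all numerators and denominators in the input are bounded by a polynomial in $n$. The hardness of the variance is of a weaker kind, since it needs numbers with many digits.

## 2 First Result: On a Grid, Every Statistic Computed in a Few Passes Is Feasible

We describe one pass over the sorted sample by a *scanner*. This is a directed graph with layers $V_0,\dots,V_n$, each containing at most $W$ *states*. An arc leads from $V_{k-1}$ to $V_k$ and carries a *label* from $D$ and a rational *weight*. Parallel arcs have different labels. A path *reads* the sequence of its labels, and its weight is the sum of the weights of its arcs.

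We want the heaviest path that reads an element of $Y$. We use the matrix product $(A\otimes B)_{uv}=\max_z(A_{uz}+B_{zv})$. The algorithm $\mathcal A$ has four steps.

- First, we add the last label to the state, starting with $\min D$, and keep only the arcs that do not decrease it. Now every path reads a sorted sequence. Let $A_{k,j}$ be the matrix of weights of those arcs from layer $k-1$ to layer $k$ whose labels lie in $\mathbf x_j$. Its other entries are $-\infty$.

- Second, we number the intervals so that $\underline x_1\le\dots\le\underline x_n$. We also fix a linear order $\prec$ in which the upper endpoints are non-decreasing. A *group* is the empty set or a set $\{i: p\le i\le q,\ i\preceq r\}$.

- Third, for all groups $J$ in order of size, and for $0\le k\le n-|J|$, we compute a matrix $F_k(J)$ from layer $k$ to layer $k+|J|$. The matrix $F_k(\emptyset)$ has 0 on the diagonal and $-\infty$ elsewhere. If $j$ is the $\prec$-last element of $J$, then
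$$F_k(J)=\max_{0\le s\le n}\ F_k(J')\otimes A_{k+|J'|+1,\,j}\otimes F_{k+|J'|+1}(J''). \tag{2.1}$$
Here $J'=\{i\in J\setminus\{j\}:i\le s\}$ and $J''=\{i\in J\setminus\{j\}:i>s\}$, and the maximum is entrywise.

- Finally, we read the answer from $F_0(\{1,\dots,n\})$, maximizing over the last label.

**Theorem 2.1.** *For all $u\in V_0$ and $v\in V_n$, the algorithm $\mathcal A$ finds the largest weight of a path from $u$ to $v$ that reads an element of $Y$, or finds that there is no such path. It uses $O(n^5m^3W^3)$ additions and comparisons.*

**Example.** Take the intervals (1.1) and $T=(y_2-y_1)^2+(y_3-y_2)^2$. This statistic is convex, so we use $D=E$. The scanner remembers only the previous value. The three splits in (2.1) put $x_1$ first, second, or third. Optimal samples for these splits are $(0,1,4)$, $(1,1,4)$, and $(1,4,5)$, with weights 10, 9, and 10. Thus $\overline T=10$.

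**Corollary 2.2.** *Suppose that a program computes $T$ in a fixed number of passes over a sorted sample from $D^n$. Suppose that each of its steps is feasible, and that its memory, apart from its current position, has $S$ states. Then all values of $T$ on $Y\cap D^n$ can be listed in time polynomial in $S$ and the input size.*

For $D=\{0,1,\dots,R\}$ and $O(\log(nR))$ bits of memory, the time is polynomial in $n$ and $R$.

One pass then suffices for any feasibly computable function of a fixed number of sums $\sum w_ky_k^e$, with fixed exponents and polynomially bounded integer weights. This includes skewness, kurtosis, and trimmed and Winsorized moments. Two passes give the mean absolute deviation and the number of outliers by the three-sigma rule or by Tukey's rule.

The dependence on $R$ cannot be made polynomial in $\log R$ unless P = NP, because the variance is one of these statistics.

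*Comment.* Splitting at the latest deadline is an idea from the scheduling of unit jobs, where it is used to optimize idle periods; see Baptiste [2] and Chrobak et al. [5]. We use it to describe the whole set $Y$ by a small context-free grammar. Formula (2.1) combines this grammar with an automaton in the classical way [3].

## 3 Second Result: L-Statistics and Supermodular Statistics Are Feasible

Let $y\vee y'$ and $y\wedge y'$ denote the coordinatewise maximum and minimum. A statistic is *supermodular* if, for all sorted $y$ and $y'$,

$$T(y\vee y')+T(y\wedge y')\ge T(y)+T(y').$$

Every sum $\sum g_k(y_k)$ is supermodular. So is every measure of spread $\sum_{i<j}h(|x_i-x_j|)$ with a concave function $h$.

Let $D=\{d_1<\dots<d_m\}$. For $0\le j<l\le m$, let $c_{jl}$ be the number of intervals contained in $[d_{j+1},d_l]$. The following algorithm $\mathcal B$ maximizes $\sum g_k(y_k)$.

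- First, we create nodes $(k,j)$ for $0\le k\le n+1$ and $0\le j\le m$. The source is $(0,0)$, and the sink is $(n+1,m)$.

- Second, we draw arcs of infinite capacity from $(k,j)$ to $(k-1,j)$ for $k\ge1$, and from $(k,j)$ to $(\min(k+c_{jl},n+1),\,l)$ for $l>j$.

- Third, for $1\le k\le n$ and $1\le j<m$, we give $(k,j)$ the weight $\omega=g_k(d_j)-g_k(d_{j+1})$. If $\omega>0$, we draw an arc of capacity $\omega$ from the source to this node. If $\omega<0$, we draw an arc of capacity $-\omega$ from it to the sink.

- Finally, we find a minimum cut. We take as $y_k$ the smallest $d_j$ for which $(k,j)$ is on the source side.

**Theorem 3.1.**

*(a) The set $Y$ is closed under $\vee$ and $\wedge$.*

*(b) For arbitrary functions $g_k:D\to\mathbb Q$, the algorithm $\mathcal B$ maximizes $\sum g_k(y_k)$ over $Y\cap D^n$. It uses one minimum cut in a network with $O(nm)$ nodes and $O(nm^2)$ arcs.*

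*(c) If a rational-valued supermodular statistic $T$ can be feasibly evaluated, then $\overline T_D$ can be feasibly computed.*

By Lemma 1.1, each exact bound on an L-statistic of real interval data thus takes one minimum cut, with $m\le2n$.

*Comment.* The proof starts from Hall's inequalities for intervals, which also appear in [1]. It then uses known reductions of monotone two-variable inequalities to cuts [10, 14].

## 4 Third Result: Two Dichotomies

In this section, $T$ is part of the input. It is given as a sum of *terms*, each a polynomial in some of the $y_k$. The degrees are bounded by a fixed number, at least 2. We can restrict either which ranks occur together in a term, or which terms are used.

### 4.1 Which Ranks May Interact?

The *interaction graph* of $T$ has the ordered vertices $1,\dots,n$. Two ranks are adjacent if they occur in a common term.

For each $k$, consider the edges that join $\{1,\dots,k\}$ to $\{k+1,\dots,n\}$. The *width* of the graph is the largest size, over all $k$, of a matching formed by such edges. This is the matching width of the given vertex order; see [16]. For example, a sum of functions of the spacings $y_{k+1}-y_k$ has width 1.

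**Theorem 4.1.** *Let $\mathcal F$ be a family of ordered graphs that is closed under deleting vertices and edges. Consider the statistics whose interaction graphs belong to $\mathcal F$.*

*(a) If the width is bounded on $\mathcal F$, then computing $\underline T_D$ and $\overline T_D$ is feasible. So is computing $\overline T$ for convex $T$.*

*(b) Otherwise, computing $\overline T$ or $\overline T_D$ is strongly NP-hard, even for convex quadratic $T$.*

The proof shows that there are exactly two minimal families of unbounded width. They are generated, for even $n$, by the patterns

$$\sum_{k\le n/2}g_k(y_k,\,y_{k+n/2})\qquad\text{and}\qquad\sum_{k\le n/2}g_k(y_k,\,y_{n+1-k}). \tag{4.1}$$

*Comment.* For ordinary constraint problems of bounded arity, the corresponding boundary is given by treewidth [9]. Sorting moves this boundary: the expressions (4.1) are hard although each $y_k$ occurs in only one term.

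### 4.2 Which Terms May Be Used?

Let $\mathcal H$ be a fixed finite set of polynomials with rational coefficients. An *$\mathcal H$-statistic* is a sum of arbitrary one-variable terms $g_k(y_k)$ and of terms

$$w\cdot h(y_{k_1},\dots,y_{k_r}),\qquad w\ge0,\quad h\in\mathcal H,\quad k_1<\dots<k_r.$$

**Theorem 4.2.**

*(a) Suppose that every $h\in\mathcal H$ satisfies $\partial^2h/\partial t_i\partial t_j\ge0$ for all $i\ne j$ and all $t_1\le\dots\le t_r$. Then computing $\overline T_D$ is feasible for all $\mathcal H$-statistics, and computing $\overline T$ is feasible for the convex ones.*

*(b) Otherwise, computing $\overline T$ or $\overline T_D$ is strongly NP-hard, even for convex $\mathcal H$-statistics.*

*Comment.* The variance is built from $h=-t_1t_2$, and its negative from $h=t_1t_2$. So the two bounds studied in [7] lie on opposite sides of this dichotomy. For the analogous role of submodularity in finite constraint problems, see [6].

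## 5 Fourth Result: Classical Statistics of Real Interval Data

In this section there is no grid. By the median of $n$ numbers we mean the $\lceil n/2\rceil$-th smallest.

**Theorem 5.1.** *Both $\underline T$ and $\overline T$ can be computed exactly in polynomial time for:*

*(a) every L-statistic, and every ratio of L-statistics whose denominator is positive on $Y$;*

*(b) every sum $\sum g_k(y_k)$ of polynomials of degree at most 2;*

*(c) Greenwood's statistic $\sum_{k=0}^n(y_{k+1}-y_k)^2$, for intervals in $[0,1]$, with $y_0=0$ and $y_{n+1}=1$;*

*(d) the median absolute deviation, that is, the median of the distances from the $x_i$ to their median.*

Subject to the condition on the denominator, part (a) covers the Gini index, quantile ratios, income shares, Bowley's skewness, L-skewness, and L-kurtosis. Part (b) covers the Cramér–von Mises statistic $\frac1{12n}+\sum\left(y_k-\frac{2k-1}{2n}\right)^2$.

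A standard alternative to the median absolute deviation is the estimator $Q_n$ of Rousseeuw and Croux [17]. Up to a constant factor, it is the $\kappa$-th smallest of the distances $|x_i-x_j|$, $i<j$, where $\kappa=\binom{\lfloor n/2\rfloor+1}{2}$. Under interval uncertainty, the two estimators behave very differently.

**Theorem 5.2.** *Computing $\underline{Q_n}$ and computing $\overline{Q_n}$ are both strongly NP-hard.*

So, unlike the variance, $Q_n$ remains hard for data recorded with only $O(\log n)$ digits.

## 6 What Next: Open Problems

The dichotomies classify families of statistics, and a hard family can have easy members. For example, for even $n$, the statistic $\sum_{k\le n/2}(y_{n+1-k}-y_k)^2$ is on the hard side of both. By the rearrangement inequality, it equals the largest value of $\sum(x_i-x_j)^2$ over all pairings of the data. So its upper bound is given by a maximum-weight perfect matching.

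We do not know the classification when the graph and the terms are restricted at the same time. It also remains to lower the exponent in Theorem 2.1, which is too high for large samples, and to treat statistics of several variables.

## 7 Proofs

### Proof of Lemma 1.1

1°. The set $Y$ is the union, over all permutations $\pi$, of the polytopes

$$\{y:\ y_1\le\dots\le y_n,\ y_k\in\mathbf x_{\pi(k)}\text{ for all }k\}.$$

Suppose that a point of such a polytope has a coordinate $t\notin E$. Then all coordinates equal to $t$ can be shifted together slightly in either direction. So all vertices lie in $E^n$. A function of either type listed in (a) attains its maximum over a polytope at a vertex.

2°. A non-decreasing map that fixes all endpoints maps each interval into itself. Applied to each coordinate, it therefore maps $Y$ into $Y$. Rounding down to $D$ is such a map, and it moves each value by at most $\delta$. This proves (b). ∎

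### Proof of Theorem 2.1

1°. Let $Y(J)$ be the set of sorted samples of the intervals in $J$, and let $j$ be the $\prec$-last element of $J$. We claim that a sorted vector $y$ belongs to $Y(J)$ if and only if, for some split in (2.1),

$$y=(y',t,y''),\qquad y'\in Y(J'),\quad t\in\mathbf x_j,\quad y''\in Y(J'').$$

The "if" part is immediate.

2°. Conversely, let $y\in Y(J)$. Assign the intervals bijectively to positions whose values they contain, so that the position $k$ of $\mathbf x_j$ is as large as possible.

Suppose that $\mathbf x_i$ has a position $l>k$ and that $\underline x_i\le y_k$. Then

$$\underline x_i\le y_k\le y_l\le\overline x_i\le\overline x_j.$$

So $y_k\in\mathbf x_i$ and $y_l\in\mathbf x_j$. Exchanging the two positions contradicts the choice of $k$.

Thus the intervals placed after $k$ have $\underline x_i>y_k$. Those placed before $k$ have $\underline x_i\le y_k$. Since the intervals are numbered by their lower endpoints, this is one of the splits in (2.1).

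3°. The sets $J'$ and $J''$ are groups, and every path reads a sorted sequence. By induction on $|J|$, each entry of $F_k(J)$ is therefore the largest weight of a path between the corresponding states that reads an element of $Y(J)$.

There are $O(n^3)$ groups, $O(n)$ values of $k$, and $O(n)$ splits. Each matrix product takes $O(m^3W^3)$ operations. ∎

### Proof of Corollary 2.2

We run all $p$ passes in parallel. A state of the scanner records, for each pass, a guess of the memory at the start of that pass and the current memory. Thus $W\le S^{2p}$. All weights are 0.

We consider the initial states in which the current memories equal the guesses and the first guess is the program's initial memory. We consider the final states in which each pass but the last ends with the memory guessed for the next one. Paths between such states are exactly the runs of the program.

Theorem 2.1 finds which of these final states can be reached by reading an element of $Y$. Each of them determines the value of $T$. ∎

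### Proof of Theorem 3.1

1°. For a sorted $y\in D^n$, let $N_j$ be the number of values $y_k\le d_j$, and let $N_0=0$. Then $y\in Y$ if and only if

$$N_l-N_j\ge c_{jl}\qquad(0\le j<l\le m). \tag{7.1}$$

Necessity is clear. For sufficiency, take any set of intervals. Their union consists of disjoint segments with endpoints in $D$. By (7.1), each segment contains at least as many values as intervals. Hall's marriage theorem now matches the intervals to the values.

2°. Call a set of nodes *closed* if it contains the source, does not contain the sink, and has no outgoing arc of infinite capacity. By (7.1), the set $Z(y)=\{(k,j):k\le N_j\}$ is closed for every $y\in Y\cap D^n$.

Conversely, a closed set contains all nodes $(0,j)$, since they are reachable from the source. It contains no node $(n+1,j)$, since these lead to the sink. So it has the form $\{(k,j):k\le N_j\}$ with $0\le N_j\le n$, and the arcs imply (7.1). Since $c_{0m}=n$, we get $N_0=0$ and $N_m=n$. Thus $Z$ is a bijection from $Y\cap D^n$ onto the closed sets.

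3°. Unions and intersections of closed sets are closed, and they correspond to $y\wedge y'$ and $y\vee y'$. This argument applies to any finite set $D\supseteq E$ of real numbers. Choosing $D$ to contain the coordinates of $y$ and $y'$, we get (a).

4°. The weights telescope, so the total weight of $Z(y)$ is $\sum g_k(y_k)-\sum g_k(d_m)$. The cuts of finite capacity are exactly those whose source side is closed. The capacity of such a cut is the sum of all positive weights minus the weight of its source side. This proves (b).

5°. If $T$ is supermodular, then $-T$ is a submodular function of the closed set $Z(y)$. A rational submodular function given by an evaluation oracle can be minimized in polynomial time over the closed sets of a given directed graph, which form a ring family [19]. This proves (c). ∎

### Proof of Theorem 4.1(a)

1°. Let the width be $w$. A *$k$-separation* is a pair of sets of ranks $A\supseteq\{1,\dots,k\}$ and $B\supseteq\{k+1,\dots,n\}$ with no edge between $A\setminus B$ and $B\setminus A$. Its *order* is $|A\cap B|$.

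The possible sets $A\cap B$ are exactly the vertex covers of the edges that cross the cut after $k$. By König's theorem, the minimum order is at most $w$. A minimum separation can be found by bipartite matching.

2°. Let $(A,B)$ be a minimum $(k-1)$-separation, and let $(A',B')$ be a minimum $k$-separation. Then $(A\cap A',B\cup B')$ is a $(k-1)$-separation, and $(A\cup A',B\cap B')$ is a $k$-separation. The sum of the two orders is unchanged, so both are minimum.

Proceeding from left to right, we obtain minimum $k$-separations $(A_k,B_k)$ with

$$\emptyset=A_0\subseteq\dots\subseteq A_n,\qquad B_0\supseteq\dots\supseteq B_n=\emptyset.$$

3°. Let $C_k=A_k\cap B_k$ and $X_k=A_k\cap B_{k-1}$. Then $X_k=C_{k-1}\cup\{k\}\cup C_k$ and $X_k\cap X_{k+1}=C_k$. Each rank belongs to the sets $X_k$ for a run of consecutive indices $k$.

The ranks of each non-constant term lie together in some $X_k$. Indeed, take the first $k$ for which they all lie in $A_k$. One of them is outside $A_{k-1}$, so it and all its neighbors lie in $B_{k-1}$. We assign the term to this $k$, and we assign constant terms to $k=1$.

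4°. The states in layer $k$ of our scanner are the maps $C_k\to D$. Each map $X_k\to D$ gives an arc between its restrictions to $C_{k-1}$ and $C_k$. The label is the value at rank $k$, and the weight is the sum of the terms assigned to $k$.

By 3°, each $y\in D^n$ is read by exactly one full path, and this path has weight $T(y)$. Theorem 2.1 with $W=m^w$ gives $\overline T_D$. Applying it to $-T$ gives $\underline T_D$. For convex $T$, we use Lemma 1.1(a). ∎

### Proof of Theorem 4.2(a)

Let $t$ and $t'$ be sorted. The vectors $u=t-(t\wedge t')$ and $v=t'-(t\wedge t')$ are non-negative and have disjoint supports. Hence

$$h(t\vee t')+h(t\wedge t')-h(t)-h(t')=\int_0^1\!\!\int_0^1\sum_{i\ne j}u_iv_j\,\frac{\partial^2h}{\partial t_i\partial t_j}\big((t\wedge t')+\lambda u+\mu v\big)\,d\lambda\,d\mu.$$

The four corners of this parallelogram are sorted, so all its points are sorted. Thus the integral is non-negative.

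It follows that every $\mathcal H$-statistic is supermodular. We apply Theorem 3.1(c) and Lemma 1.1(a). ∎

### Two Lemmas for the Hardness Proofs

We reduce from computing the independence number $\alpha(G)$ of a planar graph $G$ with degrees at most 3. This problem is NP-hard [8], and we may assume that $G$ has no isolated vertices. We have

$$\alpha(G)=\max_{z_v\in\{0,1\}}\Psi(z),\qquad \Psi(z)=\sum_vz_v-\sum_{uv\in G}z_uz_v, \tag{7.2}$$

because dropping one end of an edge with both ends selected never decreases $\Psi$.

In polynomial time, $G$ can be drawn in a part of $\mathbb Z^2$ of polynomial size, with internally disjoint lattice paths as edges [21]. We magnify the drawing 20 times and regard all its lattice points as vertices. The result is a subdivision $\widehat G$ of $G$, in which two vertices are adjacent exactly when they are at distance 1.

Call signs $\chi_{uv}=\pm1$ on the edges of $\widehat G$ *odd* if their product is $-1$ along each path that represents an edge of $G$.

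**Lemma 7.1.** *For any odd signs, we can feasibly find a constant $\ell_0$ and integers $\ell_v$ with $|\ell_v|\le2$ such that*

$$\Phi(z)=\sum_{uv\in\widehat G}\chi_{uv}z_uz_v+\sum_{v\in\widehat G}\ell_vz_v+\ell_0$$

*has maximum $\alpha(G)$ over $z_v\in\{0,1\}$.*

*Proof.* Let $G$ have $e$ edges, and take

$$\Phi=\frac14\sum_{uv\in\widehat G}\big(\chi_{uv}(2z_u-1)(2z_v-1)-1\big)+\sum_{v\in G}\Big(1-\frac{\deg v}{2}\Big)z_v+\frac e2.$$

Expanding shows that the coefficients have the stated form.

Each edge of $\widehat G$ contributes 0 or $-1/2$ to the first part. Consider the path that represents an edge $uv$ of $G$, and maximize over its inner vertices. Since the signs are odd, we get 0 if $z_u\ne z_v$ and $-1/2$ otherwise. This equals $(z_u+z_v-1)/2-z_uz_v$. Summing over all paths turns $\Phi$ into $\Psi$. ∎

The next lemma shows that overlapping intervals can carry information between distant ranks. A partition of $\{1,\dots,s\}$ into blocks is *non-crossing* if there are no $i<j<k<l$ with $i,k$ in one block and $j,l$ in another.

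**Lemma 7.2.** *Let $\Pi$ be a non-crossing partition of the "sites" $1,\dots,s$. Let $\delta>0$, and let $c_1<\dots<c_s$ have gaps larger than $2\delta$. Put*

$$n=s(2s+1),\qquad r_k=(2k-1)s+k,\qquad \eta_k=(y_{r_k}-c_k)/\delta.$$

*We can feasibly construct $n$ intervals with endpoints among the $c_k\pm\delta$ that have the following property. Let $H(\eta)$ be a polynomial, and let $M$ bound both $|H|$ and the spectral norm of its Hessian on $[-1,1]^s$. Then the statistic*

$$T=H(\eta)+M\sum_k(\eta_k^2-1)-M\sum_{B\in\Pi}(\eta_{\min B}-\eta_{\max B}) \tag{7.3}$$

*is convex. Moreover, $\overline T$ and $\overline T_E$ both equal the maximum of $H$ over the vectors in $\{-1,1\}^s$ that are constant on each block.*

*Proof.* 1°. Write $c_k^\pm=c_k\pm\delta$. For each block $B$, we take the *outer* interval $[c^-_{\min B},c^+_{\max B}]$. For each two consecutive elements $k<l$ of $B$, we take the *inner* interval $[c_k^+,c_l^-]$. This gives $s$ intervals in all, whose values we call *movable*.

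We also take $s$ degenerate intervals at each of the $2s$ points $c_k^\pm$.

2°. At most $(2k-1)s<r_k$ values are smaller than $c_k^-$. At least $2ks\ge r_k$ values are at most $c_k^+$. Hence $\eta_k\in[-1,1]$ on $Y$.

For $c_k^-\le t<c_k^+$, exactly $r_k-k$ degenerate intervals lie at or below $t$. For such $t$, therefore,

$$y_{r_k}\le t\iff\text{at least $k$ movable values are at most }t. \tag{7.4}$$

3°. Let $k<l$ be consecutive elements of a block. Since $\Pi$ is non-crossing, the sites strictly between them form a union of blocks. These blocks supply $l-k-1$ movable intervals inside $[c_k^+,c_l^-]$, and this inner interval itself is one more.

If $\eta_k<1$, then by (7.4) at least $k$ movable values lie below $c_k^+$. So at least $l$ movable values are at most $c_l^-$, and $\eta_l=-1$. Thus $\eta$ is always non-increasing along each block.

4°. Every sign vector that is constant on blocks occurs for a sample in $E^n$. For a block with sign $-1$, we use the lower endpoint of its outer interval and the upper endpoints of its inner intervals. For sign $+1$, we do the opposite. Each site then receives exactly one movable value, on the required side, and (7.4) gives the required $\eta$.

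5°. The Hessian of (7.3) is positive semidefinite for $\eta\in[-1,1]^s$. So $T$ is convex, and $\overline T=\overline T_E$.

On $Y\cap E^n$, all $\eta_k$ equal $\pm1$. If $\eta$ is constant on blocks, then $T=H\ge-M$. Otherwise, 3° gives $T\le H-2M\le-M$. ∎

### Proof of Theorem 4.1(b)

1°. By the Erdős–Szekeres theorem, any $N^2$ disjoint edges across a cut include $N$ edges whose right ends come either in the same order as their left ends or in the opposite order.

The family $\mathcal F$ has unbounded width and is closed under deletions. So it contains, for all even $n$, the graphs of one of the two patterns (4.1), together with their subgraphs.

2°. In the plane with coordinates $(a,b)$, each edge of $\widehat G$ crosses exactly one of the lines $a+b=j+1/2$, $j\in\mathbb Z$. Take long segments of consecutive lines that cover the drawing. Join them alternately at their two ends, and close the curve away from the drawing. This gives a simple closed curve that crosses each edge exactly once.

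Number the edges $1,\dots,N$ along this curve. Each edge has one end inside the curve and one outside. Grouping the edges by their inside ends gives a partition $\Pi'$ of $\{1,\dots,N\}$. Grouping them by their outside ends gives a partition $\Pi''$.

The stars of half-edges at different inside vertices are disjoint. By the Jordan curve theorem, $\Pi'$ is therefore non-crossing. The same holds for $\Pi''$.

3°. Take $s=2N$ sites. Edge $e$ gets the left site $e$ and one right site. The right site is $N+e$ for the first pattern, and $2N+1-e$ for the second.

Place $\Pi'$ on the left sites and $\Pi''$ on the right sites. Together they form a non-crossing partition whose blocks correspond to the vertices of $\widehat G$.

4°. Choose any odd signs. We obtain $H$ from the function $\Phi$ of Lemma 7.1 by substituting $z=(1+\eta)/2$. In the product for an edge, we use the two sites of that edge. In the linear term for a vertex, we use any site of its block.

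Apply Lemma 7.2 with $\delta=1$ and $c_k=3k$. We get a convex quadratic statistic with $\overline T=\overline T_E=\alpha(G)$. All numbers are polynomially bounded.

Finally, $r_{N+e}=r_e+n/2$ and $r_{2N+1-e}=n+1-r_e$. So the interaction graph is a subgraph of the required pattern. ∎

### Proof of Theorem 4.2(b)

1°. By continuity, there are $h\in\mathcal H$, indices $i<j$, and a rational point $\xi_1<\dots<\xi_r$ at which $\partial^2h/\partial t_i\partial t_j<0$.

Fix rational $\gamma,\varepsilon>0$ such that the gaps between the $\xi_l$ exceed $3\varepsilon$, and this derivative is at most $-\gamma$ whenever all $|t_l-\xi_l|\le\varepsilon$.

2°. Let $G$ have the vertices $1,\dots,\nu$, and put $\delta=\varepsilon/(4\nu)$. Vertex $v$ gets a block of two sites, centered at $\xi_i+3v\delta$ and $\xi_j-3v\delta$. Each $l\ne i,j$ gets a block of one *auxiliary* site, centered at $\xi_l$. This partition is non-crossing, and the gaps between the centers exceed $2\delta$.

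3°. For each edge $uv$ of $G$, apply $h$ to the values $y_{r_k}$ at the left site of $u$, the right site of $v$, and the auxiliary sites.

Suppose that $\eta=1$ at the auxiliary sites and that $\eta=2z_v-1$ on the block of each vertex $v$, where $z_v\in\{0,1\}$. Then this term equals

$$\beta_0+\beta_1z_u+\beta_2z_v-\beta z_uz_v,\qquad \beta\ge4\gamma\delta^2,$$

where the inequality follows by integrating the mixed derivative. We give the term the weight $1/\beta$. After adding one-variable linear terms, the sum over all edges equals $\Psi(z)$.

4°. For each auxiliary site $k$, we also add $C(\eta_k-1)$, where $C$ bounds the absolute value of the previous sum on the cube. Call the result $H$. Its maximum over block-constant signs is attained with all auxiliary signs equal to 1, so it equals $\alpha(G)$.

Lemma 7.2 now gives a convex $\mathcal H$-statistic with $\overline T=\overline T_E=\alpha(G)$. The polynomial $h$ is fixed, and each vertex lies on at most three edges. Hence every term has coefficients with polynomially bounded numerators and denominators. ∎

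### Proof of Theorem 5.1

1°. For L-statistics, we apply Lemma 1.1(a) and Theorem 3.1(b) to $T$ and $-T$.

For a ratio $L_1/L_2$, we may again restrict to $Y\cap E^n$. After a common rescaling, $L_1$ and $L_2$ take integer values there, bounded by a number $U$ of polynomial bit length. We have $\overline T\ge\lambda$ if and only if $\max(L_1-\lambda L_2)\ge0$, and this test takes one minimum cut.

Distinct values of the ratio differ by at least $U^{-2}$. So bisection to a smaller accuracy finds an optimal sample. The lower bound is found in the same way.

2°. For (b), take a maximizer with the fewest distinct values outside $E$. Let $t$ be such a value, taken exactly at the ranks $p,\dots,q$. These coordinates can be moved together, in either direction, until they meet an endpoint or another value of the sample.

If $g_p+\dots+g_q$ were constant, such a move would contradict our choice. So $t$ is the unique critical point of this polynomial.

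We add these $O(n^2)$ rational critical points to $E$ and apply Theorem 3.1(b). For the lower bound, we replace $T$ by $-T$.

3°. Greenwood's statistic is convex and has width at most 1. So Theorem 4.1(a) gives its upper bound.

At a minimizer, every $y_k\notin E$ equals $(y_{k-1}+y_{k+1})/2$. Otherwise, a small move toward this midpoint would stay in $Y$ and decrease $T$. Hence each $y_k$ has the form $e+(e'-e)p/q$, with $e,e'\in E\cup\{0,1\}$ and integers $0\le p\le q\le n+1$, $q\ge1$. We apply Theorem 4.1(a) to this grid.

4°. For (d), let $q=\lceil n/2\rceil$. A sample has median $\mu$ and median absolute deviation $r\ge0$ if and only if:

- $y_q=\mu$;
- at least $q$ values lie in $[\mu-r,\mu+r]$;
- fewer than $q$ values lie in $(\mu-r,\mu+r)$.

Rounding down to $D=E\cup\{\mu-r,\mu,\mu+r\}$ preserves these conditions. So, by Corollary 2.2, one pass with two counters decides whether a given rational pair $(\mu,r)$ is possible.

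The answer depends only on how $\mu-r$, $\mu$, and $\mu+r$ are ordered relative to each other and to $E$. Indeed, two triples with the same ordering are related by an increasing bijection of the line that fixes $E$.

Thus the possible pairs form a union of cells of the arrangement of the lines $r=0$, $\mu=e$, and $\mu\pm r=e$, where $e\in E$. This union is compact, being a continuous image of $Y$. So the extreme values of $r$ occur at vertices of the arrangement. We test all $O(n^2)$ vertices. ∎

### Proof of Theorem 5.2

1°. We first construct intervals arranged in numbered *rows*. For a sample, consider all pairs $(u,v)$ in which $u$ is a value from some row and $v$ is a value from the next row. Let $K^+$ count the pairs with $v\le u+1$, and let $K^-$ count those with $v<u-1$.

In 2°–6°, we will arrange that

$$\max K^-=\max K^+=K_0+\alpha(G), \tag{7.5}$$

where $K_0$ is a known number.

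2°. To the vertex $(a,b)$ of $\widehat G$, we assign the *movable* interval

$$[10(a-b)-7,\ 10(a-b)+7]$$

in row $a+b$. We shift the row numbers so that they lie in $1,\dots,\rho$.

Intervals in one row are disjoint. Intervals in consecutive rows meet exactly when their vertices are adjacent, and then their endpoints alternate.

For now, let each value be an endpoint. Write $z_U=0$ if we use the lower endpoint of $U$, and $z_U=1$ if we use the upper one. Let $U$ meet an interval $V$ of the next row.

- If $V$ is shifted to the right of $U$, the indicator of $v<u$ is $z_U(1-z_V)$. We give this edge the sign $-1$.
- If $V$ is shifted to the left of $U$, the indicator is $1-(1-z_U)z_V$. We give this edge the sign $+1$.

In both cases, the sign is the coefficient of $z_Uz_V$. Horizontal edges have sign $-1$, and vertical edges have sign $+1$.

3°. Because of the magnification, each path that represents an edge of $G$ has an even number of horizontal edges. To make the signs odd, we reverse one sign on each path.

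Choose a magnified unit segment of the path, and take the four vertices at distances 8, 9, 10, and 11 from its left or bottom end. For a horizontal segment, their intervals are, up to a shift,

$$[-7,7],\quad[3,17],\quad[13,27],\quad[23,37].$$

We replace them by

$$[-7,7],\quad[3,29],\quad[1,27],\quad[23,37].$$

The signs change from $(-,-,-)$ to $(-,+,-)$. For a vertical segment, we use the mirror image.

Every other vertex in these four rows is at least 8 lattice units from the line of the segment. So no other intersections are created.

4°. We multiply all movable intervals by $\Delta=48(\rho+1)$, and we add fixed points (degenerate intervals) in the rows $0,\dots,\rho+1$. For a movable interval $U=[p,q]$ in row $j$:

- its *left ladder* has the point $p+\Delta/4+2r$ in each row $r=j-1,j-3,\dots$ with $r\ge0$;
- its *right ladder* has the point $q-\Delta/4+2r$ in each row $r=j+1,j+3,\dots$ with $r\le\rho+1$.

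We add $M_U^0$ copies of the left ladder and $M_U^1$ copies of the right ladder. Both numbers will be at least the number $\nu$ of movable intervals.

The distance from each fixed point to the nearest multiple of $\Delta$ is between $\Delta/5$ and $\Delta/3-2$. A fixed point in row $r$ is congruent to $2r$ modulo 4. So fixed points in consecutive rows differ by at least 2, and their pairs contribute the same constant to $K^+$ and $K^-$.

5°. Consider the pairs formed by the value $t\in U=[p,q]$, in row $j$, with the points of one ladder.

- A ladder of an interval from another row has either no points in the rows $j\pm1$, or a point $u$ in row $j-1$ and the point $u+4$ in row $j+1$. In the latter case, it contributes at most 1 to $K^+$. It contributes exactly 1 to both counts if $t$ is an endpoint.

- A ladder of another interval from row $j$ has one point in the rows $j\pm1$, and that point lies inside the other interval. Its contribution does not depend on $t$ and is the same for both counts.

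- A left ladder of $U$ contributes at most 1, and only if $t<p+\Delta/3$. It contributes 1 to both counts if $t=p$.

- A right ladder of $U$ contributes at most 1, and only if $t>q-\Delta/3$. It contributes 1 to both counts if $t=q$.

6°. Take any sample, and move each movable value to a nearest endpoint of its interval.

A value that moves by less than $\Delta/3$ loses nothing from any ladder. A pair of such values in consecutive rows keeps its status, since their endpoints differ by at least $\Delta$. Every other value gains at least $\nu$ from its own ladders and loses nothing from the others. It loses fewer than $\nu$ pairs with movable values.

So the new $K^-$ is at least the old $K^+$. Both maxima in (7.5) are therefore attained at endpoints, where the two counts agree.

At endpoints, the count is the sum of a constant, the indicators from 2°, and $\sum_U(M_U^1-M_U^0)z_U$. We choose $M_U^0,M_U^1\le\nu+O(1)$ so that its linear coefficients are those of $\Phi$ in Lemma 7.1. This proves (7.5).

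7°. Shift all intervals into a common segment $[0,C]$, with $C$ an integer. Let $\Lambda=2C+2$, and place all rows on one line by adding $j\Lambda$ to row $j$.

Let $\theta$ be $\Lambda-1$ or $\Lambda+1$, and let $P_\theta$ count the pairs of values at distance at most $\theta$. Pairs within one row always count. Pairs from rows two or more apart never count. A pair from consecutive rows is at distance $\Lambda+v-u$, so the number of such pairs that count lies between $K^-$ and $K^+$.

Hence, for both values of $\theta$,

$$\max P_\theta=K_1+\alpha(G). \tag{7.6}$$

We can also reflect each row by $t\mapsto C-t$ before placing it. Then the number of pairs from consecutive rows that do *not* count lies between $K^-$ and $K^+$. For this second instance,

$$\min P_\theta=K_2-\alpha(G). \tag{7.7}$$

The numbers $K_1$ and $K_2$ are known and do not depend on $\theta$.

8°. Given an integer $\tau>0$, we add fixed points so that $Q_n\le\theta$ holds exactly when $P_\theta\ge\tau$ holds for the original values. We add them in clusters of coincident points, each cluster farther than $\Lambda+1$ from everything else.

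Let $n_0$ be the current number of intervals. We can ensure $\tau\ge n_0$ by first adding a cluster of $n_0+3$ points and increasing $\tau$ by its number of pairs. We keep the names $n_0$ and $\tau$ for the updated numbers.

Now we add one cluster of $\tau$ points and $\tau-n_0$ single points. Then $n=2\tau$ and

$$\kappa=\binom{\tau+1}{2}=\binom{\tau}{2}+\tau.$$

This last step adds exactly $\binom\tau2$ pairs at distance at most $\theta$, which gives the desired equivalence.

9°. We can now decide whether $\alpha(G)\ge k$ from either bound.

- Use (7.6) with $\tau=K_1+k$. If $\alpha(G)\ge k$, then $\underline{Q_n}\le\Lambda-1$. Otherwise, $\underline{Q_n}>\Lambda+1$.
- Use (7.7) with $\tau=K_2-k+1$. If $\alpha(G)\ge k$, then $\overline{Q_n}>\Lambda+1$. Otherwise, $\overline{Q_n}\le\Lambda-1$.

If $\tau\le0$, the answer already follows from $P_\theta\ge0$. In both instances, the number of intervals is polynomial in the size of $G$, and all endpoints are polynomially bounded integers. ∎
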